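# Optimal Semi-metrics for Regression with Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best rate at which a regression function can be estimated from the responses and the distances to the target curve, when the semi-metric may be chosen. The covariate is Gaussian with eigenvalues of order $j^{-2\alpha-1}$, the response is bounded, the regression function has Hölder smoothness $b>1$, and the target lies in an explicit set of probability arbitrarily close to one. A suitable Hilbertian semi-metric, depending on $n$, gives the rate $(\ln n)^{-\alpha b}$, which cannot be improved even when the whole curves are observed. Among semi-metrics that only reweight the principal components, the best rate is exactly $(\ln n/\ln\ln n)^{-\alpha b}$. For $b\le2$, local linear regression on the distance attains this rate. Local averages cannot beat $(\ln n)^{-\alpha}$ with any semi-metric.

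*Keywords:* choice of the semi-metric, locally modelled regression, minimax rate, uniform almost complete convergence.

## 1. Introduction and preliminaries

The kernel methods of Ferraty and Vieu [8] see a curve $X_i$ only through its distance $d(X_i,x)$ to the target. The choice of the semi-metric $d$ is left open in [8, Chapter 13]. The local modelling approach of [1] adds a scalar regressor $\beta(X_i,x)$. Leulmi and Messaci [11] proved uniform convergence for this approach, with the same bound as for the kernel estimator [6], and stressed the importance of $\beta$ and $d$. On spectrometric data they took $\beta=d$ and obtained better predictions than with the kernel method. Their theory does not explain this gain. Indeed, it requires $h\int_{B(x,h)}\beta\,dP_X=o(\int_{B(x,h)}\beta^2dP_X)$, which excludes $\beta=d$.

This leads to our question: how much smoothness can be exploited from distances alone, and with which semi-metric?

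Minimax results for smoothness at most one are given in [5, 12, 13]. The estimators of [7, 10] exploit higher smoothness by fitting a growing number of coordinates of $X_i-x$. Regression on the distance is studied in finite dimension in [4]. Birke and Greger [2] reduce the bias of functional kernel estimators by combining bandwidths, assuming that $r\mapsto E(Y\mid\|X-x\|=r)$ is twice differentiable at zero. To our knowledge, the optimal rate over a class of semi-metrics has not been determined.

We do so for a Gaussian covariate with eigenvalues of order $j^{-2\alpha-1}$, a bounded response, any smoothness $b>1$, and every target in the set $S_R$ defined below.

| Procedures allowed | Worst-case error of the best one | Brownian motion, $b=2$ |
|---|---|---|
| Local averages, any semi-metric | at least $(\ln n)^{-\alpha}$ | at least $(\ln n)^{-1/2}$ |
| Distances only, any weighting of the principal components | $(\ln n/\ln\ln n)^{-\alpha b}$ | $\ln\ln n/\ln n$ |
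| Distances only, any Hilbertian semi-metric | $(\ln n)^{-\alpha b}$ | $1/\ln n$ |
| All estimators based on the whole curves | $(\ln n)^{-\alpha b}$ | $1/\ln n$ |

Thus one number per curve suffices for the minimax rate, but no weighting of the principal components provides that number. For $b\le2$ the second line is attained by the estimator of [11] with $\beta=d$ and a Gaussian kernel.

The results are asymptotic. Our semi-metrics depend on $n$ and $\lceil b\rceil$, and no finite-sample performance is claimed. We borrow the combination of bandwidths from [16, 2] and truncated Mahalanobis distances from [9]. In finite dimension, the idea of choosing a metric to reduce kernel bias appears in [14].

Section 2 treats the local linear estimator. Section 3 gives uniform rates for every $b>1$ and applies them to conditional quantiles. Section 4 contains the lower bounds. The lemmas are proved in the Appendix.

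## 2. The estimation and the pointwise almost-complete convergence

### 2.1. The model

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space, and let $m(x)=E(Y\mid X=x)$. The generalized regression function of [11], for bounded $\varphi$, is obtained by replacing $Y$ with $\varphi(Y)$.

Fix $b>1$ and put $p=\lceil b\rceil-1$. Let $\|f\|_b$ be the maximum of the suprema of the Fréchet derivatives $\|f^{(l)}\|$, $0\le l\le p$, and of the $(b-p)$-Hölder constant of $f^{(p)}$. We assume the following.

**(H1)** $X$ is centred Gaussian. Its covariance has an orthonormal eigenbasis $(e_j)$ with nonincreasing eigenvalues $\lambda_j\asymp j^{-2\alpha-1}$, where $\alpha>0$.

**(H2)** $|Y|\le1$ and $\|m\|_b\le1$.

Write $\xi_j(u)=\langle u,e_j\rangle/\sqrt{\lambda_j}$ for the scores of $u$, and
$$Z_j=\xi_j(X),\qquad z_j=\xi_j(x),\qquad U_j=Z_j-z_j.$$
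Let $S_R$ be the set of $x$ such that, for all $k\ge0$ and $l\ge1$,
$$\sum_{k<j\le k+l}z_j^2\le R\,(l+\ln(k+1)),\qquad \Big|\sum_{j\le l}z_j^2-l\Big|\le R\,l^{3/4}.\tag{1}$$
Then $P(X\in S_R)\to1$ as $R\to\infty$. This follows by a union bound from $P(\chi^2_l>y)\le2^{l/2}e^{-y/4}$ and $E(\chi_l^2-l)^6\le Cl^3$. Summing over dyadic blocks gives
$$\sum_{j>k}\lambda_j(1+z_j^2)\le Ck^{-2\alpha},\qquad x\in S_R,\ k\ge1.\tag{2}$$

**Definition 1.** A semi-metric is *Hilbertian* if $d^2(u,v)=\langle A(u-v),u-v\rangle$ for a bounded operator $A\ge0$. It is *spectral* if $d^2(u,v)=\sum_j\gamma_j\xi_j(u-v)^2$ with weights $\gamma_j\ge0$.

The norm distance, the PCA semi-metrics and the truncated Mahalanobis distances are spectral. We specify a semi-metric by writing $d^2(X,x)$ in terms of the $U_j$.

Throughout, $L=\ln n$ and $n$ is large. Constants depend only on $b$, $R$ and the law of $X$. The constant $\kappa>0$ is chosen small enough in terms of these. Every statement $V_n=O_{a.co.}(r_n)$ is proved in the form $P(|V_n|>Cr_n)\le Cn^{-2}$, uniformly under (H2) and in $x\in S_R$.

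### 2.2. The pointwise almost-complete convergence

Put $k=\lfloor\kappa L/\ln L\rfloor$ and $J=\lceil L^{4(p+1)(1+\alpha)}\rceil$. Consider the spectral semi-metric with two levels
$$d_\gamma^2(X,x)=J^{2p+2}\sum_{j\le k}U_j^2+\gamma\sum_{k<j\le k+J}U_j^2.\tag{3}$$
Let $\widehat m(x)$ be the value of $a_0$ that solves
$$\min_{a_0,a_1}\sum_{i=1}^n\big(Y_i-a_0-a_1d(X_i,x)\big)^2e^{-d^2(X_i,x)/2}.$$
This is the estimator of [1, 11] with $\beta=d$ and a Gaussian kernel, the bandwidth being absorbed in $d$.

**Theorem 1.** *Assume (H1) and (H2) with $1<b\le2$, and take $d=d_\gamma$ with $\gamma=\sqrt{k/J}$. For every $x\in S_R$,*
$$\widehat m(x)-m(x)=O_{a.co.}\big((\ln n/\ln\ln n)^{-\alpha b}\big).$$

For a given semi-metric, abbreviate $d(X,x)$ to $d$ and introduce the tilted expectation
$$E_tf=E\big(fe^{-td^2/2}\big)\big/Ee^{-td^2/2}.$$
The population version of $\widehat m(x)$ is $a(m(X))$, where
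$$a(f)=E_1f-E_1d\cdot\operatorname{Cov}_1(f,d)/\operatorname{Var}_1d.$$
Theorem 1 follows by adding the bounds of Lemmas 2 and 3. All our bias bounds rest on Lemma 1, whose constant depends neither on the dimension nor on the spacing of the nodes.

**Lemma 1.** *Let $\|m\|_b\le1$ and $\mu\in\mathcal F$. Let $W$ be centred Gaussian in $\mathcal F$ with $\|\mu\|^2+E\|W\|^2\le r^2$, and let $\Delta$ be independent of $W$. Put*
$$G(v)=Em(x+\Delta+v\mu+\sqrt v\,W).$$
*If $\Pi G$ is the Hermite interpolation polynomial of $G$ at any $p+1$ nodes of $[1/2,1]$, counted with multiplicity, then*
$$|\Pi G(0)-m(x)|\le Cr^b+E\|\Delta\|.$$

**Lemma 2.** *In the setting of Theorem 1, $|a(m(X))-m(x)|\le Ck^{-\alpha b}$.*

**Lemma 3.** *In the setting of Theorem 1, $\widehat m(x)-a(m(X))=O_{a.co.}(n^{-1/5})$.*

## 3. The uniform almost-complete convergence

### 3.1. The estimator $\widetilde m$

For general $b$ we combine kernel estimators, with coefficients that do not depend on $x$:
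$$\widetilde m(x)=\sum_ic_i\,\widehat m_{t_i}(x),\qquad \widehat m_t(x)=\frac{\sum_{l\le n}Y_le^{-td^2(X_l,x)/2}}{\sum_{l\le n}e^{-td^2(X_l,x)/2}}.$$

**Construction A.** Take $d=d_\gamma$ with $\gamma=1/J$. For $0\le i\le p$ put
$$t_i=i+1,\qquad v_i=(1+t_i/J)^{-1},\qquad c_i=\prod_{l\ne i}\frac{v_l}{v_l-v_i}.$$

**Construction B.** Put
$$D=\lceil\kappa L\rceil,\qquad N=\lceil e^D\rceil,\qquad M=\Big\lceil\frac D{12(p+1)}\Big\rceil,\qquad\varepsilon=e^{-3M}.$$
Let $g_j=\lambda_j/\lambda_D$ for $j\le D$ and $g_j=0$ for $j>D$. For large $n$ we have $D<J<N$. Take the Hilbertian semi-metric
$$d^2(X,x)=\sum_{j\le D}\big(\sqrt{g_j}\,U_j+U_{N+j}\big)^2+\varepsilon\sum_{j\le J}(1+g_j)U_j^2.\tag{4}$$
Let $\eta\in(0,1/8]$ be the constant fixed in the proof of Lemma 6. For $0\le i\le M$ put
$$\tau_i=\eta\Big(1+\frac iM\Big),\qquad t_i=\frac1{\tau_i}-1,\qquad \ell_i=\prod_{l\ne i}\frac{\tau_l}{\tau_l-\tau_i},\qquad c_i=\ell_i\Big(1+\frac1{\varepsilon t_i}\Big)^p.$$

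The remote scores $U_{N+j}$ hardly affect $m$, so they act as noise added to the leading scores. As a result, $t$ enters the first sum of (4) only through $t/(1+t)$, which is regular at $t=\infty$. It enters the second sum through $\varepsilon t$, which has a pole there. The first sum localizes, the second carries the bias correction, and the coefficients $c_i$ separate the two effects.

**Theorem 2.** *Assume (H1) and (H2), with any $b>1$.*

*(i) With Construction A,*
$$\sup_{x\in S_R}|\widetilde m(x)-m(x)|=O_{a.co.}\big((\ln n/\ln\ln n)^{-\alpha b}\big).$$

*(ii) With Construction B,*
$$\sup_{x\in S_R}|\widetilde m(x)-m(x)|=O_{a.co.}\big((\ln n)^{-\alpha b}\big).$$

The proof uses the decomposition
$$\widetilde m(x)-m(x)=\sum_ic_i\big(\widehat m_{t_i}(x)-E_{t_i}Y\big)+B_n(x),\qquad B_n(x)=\sum_ic_iE_{t_i}m(X)-m(x).\tag{5}$$
The next three lemmas show that the first term is $O_{a.co.}(Ln^{-1/4})$, uniformly in $x$, and that $B_n$ has the stated order.

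**Lemma 4.** *Let $d$ be Hilbertian, and suppose that $Ee^{-td^2/2}\ge n^{-1/8}$ for all $x\in S_R$. If $|Y|\le1$, then with probability at least $1-Cne^{-L^2/2}$,*
$$\sup_{x\in S_R}|\widehat m_t(x)-E_tY|\le CLn^{-3/8}.$$
*For any real $Y$, the same holds simultaneously for all the responses $1_{\{Y\le y\}}$, $y\in\mathbb R$.*

**Lemma 5.** *Under (H1) and (H2), Construction A satisfies, for all $x\in S_R$,*
$$\sum_i|c_i|\le n^{1/8},\qquad\min_iEe^{-t_id^2/2}\ge n^{-1/8},\tag{6}$$
*and $|B_n(x)|\le Ck^{-\alpha b}$.*

**Lemma 6.** *Under (H1) and (H2), Construction B satisfies (6) and $|B_n(x)|\le CD^{-\alpha b}$ for all $x\in S_R$.*

Under a gap condition, the eigenpairs may be estimated.

**Corollary 1.** *Suppose in addition that $\lambda_j-\lambda_{j+1}\ge cj^{-C}$ for all $j$. Then Theorem 2 remains true when the semi-metrics are built from the eigenpairs of $n^{-1}\sum_iX_i\otimes X_i$.*

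*Proof.* By the Marcinkiewicz–Zygmund inequality in Hilbert space, outside an event of probability $O(n^{-2})$ the covariance error has norm $e\le n^{-2/5}$, and $n^{-1}\sum_i\|X_i\|^2\le C$. Each eigenvalue then moves by at most $e$. Up to its sign, each eigenvector moves by at most $2\sqrt2\,e$ divided by its spectral gap [3, Lemmas 4.2 and 4.3].

Only indices below $n^{2\kappa}$ are used. Hence the operator defining $d^2$ moves by at most $n^{-2/5+C\kappa}\le n^{-1/3}$, apart from sign changes of $e_{N+1},\dots,e_{N+D}$. These changes preserve $S_R$, and Lemma 4 allows a union bound over the $2^D\le n$ possibilities. The numerator and denominator of $\widehat m_{t_i}(x)$, divided by $n$, move by at most $Cn^{-1/3}$. By (6), $\widetilde m(x)$ moves by at most $Cn^{-1/12}$. ∎

### 3.2. A conditional quantile estimator

Here $Y$ is any real variable. Let $F^x(y)=P(Y\le y\mid X=x)$, and let $\widetilde F^x(y)$ be Construction B applied to $1_{\{Y\le y\}}$. For $q\in(0,1)$ put
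$$y_q(x)=\inf\{y:F^x(y)\ge q\},\qquad\widetilde y_q(x)=\inf\{y:\widetilde F^x(y)\ge q\}.$$

**(U1)** For every $y$, the map $x\mapsto F^x(y)$ has $\|\cdot\|_b\le1$.

**(U2)** There are $\nu,c_0,u_0>0$ such that $F^x(y_q(x)+u)\ge q+c_0u^\nu$ and $F^x(y_q(x)-u)\le q-c_0u^\nu$ for all $x\in S_R$ and $0<u\le u_0$.

**Corollary 2.** *Under (H1) and (U1),*
$$\sup_{x\in S_R}\sup_{y\in\mathbb R}|\widetilde F^x(y)-F^x(y)|=O_{a.co.}\big((\ln n)^{-\alpha b}\big).$$
*If (U2) also holds, then, with constants depending also on (U2),*
$$\sup_{x\in S_R}|\widetilde y_q(x)-y_q(x)|=O_{a.co.}\big((\ln n)^{-\alpha b/\nu}\big).$$

*Proof.* The first claim follows from (5) and Lemmas 4 and 6. If the uniform error is below $c_0u^\nu$, with $u\le u_0$, then $\widetilde F^x(y_q(x)+u)>q$, while $\widetilde F^x(y)<q$ for all $y\le y_q(x)-u$. Hence $|\widetilde y_q(x)-y_q(x)|\le u$. ∎

## 4. Optimality of the rates

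The *risk* of an estimator $T$ at $x$ is the supremum of $E|T-m(x)|$ over the conditional laws of $Y$ satisfying (H2). A *local average* is an estimator $\sum_iw_iY_i$ with $w_i\ge0$ and $\sum_iw_i=1$. Its weights may depend on all the data.

**Theorem 3.** *Assume (H1) and $b>1$. There is $c>0$ such that, for large $n$ and every $x\in S_R$:*

*(i) every estimator based on $(X_i,Y_i)_{i\le n}$ has risk at least $c(\ln n)^{-\alpha b}$;*

*(ii) every local average has risk at least $c(\ln n)^{-\alpha}$;*

*(iii) for every spectral semi-metric $d$ with deterministic weights, which may depend on $n$ and $x$, every estimator based on $(d(X_i,x),Y_i)_{i\le n}$ has risk at least $c(\ln n/\ln\ln n)^{-\alpha b}$.*

*Up to constants, (i) is attained by Construction B and (iii) by Construction A, after truncation to $[-1,1]$.*

The last sentence follows from Theorem 2. For the lower bounds we use the two-point method [17] in the following form.

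**Lemma 7.** *Let $O$ be a measurable function of $X$. Suppose that $\|m\|_b\le1$ and $E|E(m(X)\mid O)|\le1/(2n)$. Then every estimator based on $(O_i,Y_i)_{i\le n}$ has risk at least $|m(x)|/2$.*

We also need two elementary facts. First, by interpolation between $l=p$ and $l=p+1$,
$$\|f^{(l)}\|\le\rho^{-l}\ \ (0\le l\le p+1),\quad\rho\le1\qquad\Longrightarrow\qquad\|f\|_b\le2\rho^{-b}.\tag{7}$$
A function of the first $k$ scores whose derivatives in these scores are bounded by $s^{-l}$ satisfies these derivative bounds with $\rho=s\sqrt{\lambda_k}$. Second, for a finite set $I$ write $U_I=(U_j)_{j\in I}$. Bounding the Gaussian density by its maximum gives
$$P\big(|U_I|\le\epsilon\sqrt{|I|}\big)\le(\sqrt e\,\epsilon)^{|I|}.\tag{8}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. In the lower bounds, $k$ and $J$ take new values.

*Proof of (i).* Let $k=\lceil2L\rceil$, $I=\{1,\dots,k\}$ and $m(X)=ck^{-\alpha b}\chi(900|U_I|^2/k)$. By (7), $\|m\|_b\le1$ for small $c$. By (8), $E|m(X)|\le18^{-k}$. Apply Lemma 7 with $O=X$.

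*Proof of (ii).* Let $k=\lceil18L\rceil$, $I=\{1,\dots,k\}$ and $\theta=z_I/|z_I|$. Take
$$Y=m(X)=c\tanh\big(\sqrt{\lambda_k}\,\langle\theta,Z_I\rangle\big),$$
which satisfies (H2) for small $c$. By (1), $\langle\theta,z_I\rangle\ge3\sqrt L$. With probability at least $1-1/n$, all $n$ sampled values of $\langle\theta,Z_I\rangle$ are at most $2\sqrt L$. On this event $m(x)-\max_iY_i\ge c\sqrt{\lambda_kL}\ge cL^{-\alpha}$.

*Proof of (iii).* Put
$$\delta=\frac{b-1}5,\qquad\delta'=\frac\delta{b+2},\qquad k=\Big\lceil\frac{5L}{\delta'\ln L}\Big\rceil,\qquad J=\lceil L^{1+4\delta}\rceil.$$
Split $\{1,\dots,3k\}$ into a set $I_1$ of $k$ indices with the largest weights and a set $I_2$ of the other $2k$. Let $g=\min_{I_1}\gamma_j$, and define
$$I_3=\{3k<j\le J:\gamma_j\ge gL^{-\delta}\},\qquad I_4=\{3k<j\le J:\gamma_j<gL^{-\delta}\}.$$
If $I_3$ is large, its scores hide those of $I_2$. Otherwise, the scores of $I_1$ can imitate a linear function of those of $I_4$. The following lemmas make this precise, and Lemma 7 with $O=d$ completes the proof. ∎

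**Lemma 8.** *If $|I_3|\ge L^{1+3\delta}$, there is $m$ with $\|m\|_b\le1$, $m(x)\ge ck^{-\alpha b}$ and $E|E(m(X)\mid d)|\le Cn^{-2}$.*

**Lemma 9.** *The same conclusion holds if $|I_3|<L^{1+3\delta}$.*

## 5. Appendix

**Proof of Lemma 1.** Condition on $\Delta$ and put $y=x+\Delta$. Write $m(y+u)=P(u)+\mathcal R(u)$, where $P$ is the Taylor polynomial of degree $p$. Then $\|\mathcal R^{(l)}(u)\|\le\|u\|^{b-l}$ for $l\le p$.

Let $u_v=v\mu+\sqrt v\,W$. Terms of odd degree in $W$ have mean zero. Hence $EP(u_v)$ is a polynomial in $v$ of degree at most $p$, with value $m(y)$ at $0$, and $\Pi$ reproduces it.

On $[1/2,1]$, the vector $u_v$ and its first $p$ derivatives have norm at most $C(\|\mu\|+\|W\|)$. By the chain rule and the equivalence of Gaussian moments, $E\mathcal R(u_v)$ and its first $p$ derivatives are bounded by $Cr^b$. So are its divided differences of order at most $p$. Newton's formula then bounds its interpolant at $0$ by $Cr^b$. Finally, $|m(y)-m(x)|\le\|\Delta\|$. ∎

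**Tilting by a spectral semi-metric.** Put $\sigma_j=(1+t\gamma_j)^{-1}$. Under $E_t$ the $U_j$ are independent, and
$$U_j\sim N(-\sigma_jz_j,\sigma_j),\quad\operatorname{Var}_tU_j^2=2\sigma_j^2+4\sigma_j^3z_j^2,\quad Ee^{-td^2/2}=\prod_j\sigma_j^{1/2}e^{-(1-\sigma_j)z_j^2/2}.\tag{9}$$
For the semi-metric (3), let $X^\circ$ be $X$ with its first $k$ scores replaced by those of $x$. For $t\ge1$, (2) and (9) give
$$E_t|m(X)-m(X^\circ)|^2\le CJ^{-2p-2},\qquad E_tm(X^\circ)=G\big((1+t\gamma)^{-1}\big).\tag{10}$$
Here $G$ is as in Lemma 1. The vector $-\mu$ is the projection of $x$ on $e_{k+1},\dots,e_{k+J}$, and $W$ is distributed as the same projection of $X$. The vector $\Delta$ is the part of $X-x$ beyond $e_{k+J}$. By (2), for any nodes in $[1/2,1]$,
$$|\Pi G(0)-m(x)|\le C(k^{-\alpha b}+J^{-\alpha})\le Ck^{-\alpha b}.\tag{11}$$

**Proof of Lemma 2.** All moments are taken under $E_1$. Let $\omega=J^{-1/4}$ and $v=(1+\gamma)^{-1}$, and note that $\gamma\le\omega$ and $\gamma^2J=k$. By (1) and (9),
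$$E_1d^2=2\gamma J(1+O(\omega)),\qquad\operatorname{Var}_1d^2=(2k+6\gamma^2J)(1+O(\omega)).$$
Hence $\Xi=d^2/E_1d^2-1$ has variance $2J^{-1}(1+O(\omega))$. As $\Xi$ is a Gaussian polynomial of degree two, $\|\Xi\|_q\le C_qJ^{-1/2}$ for every $q$. Put
$$\zeta=\sqrt{1+\Xi}=1+\Xi/2-\Xi^2/8+O(|\Xi|^3),$$
which is proportional to $d$. Then $E_1\zeta=1+O(1/J)$ and $\operatorname{Var}_1\zeta=(1+O(\omega))/(2J)$. In particular $|a(f)|\le C\sqrt J\|f\|_2$ for every $f$. By (10), we may therefore replace $m(X)$ by $f=m(X^\circ)$ at a cost $O(\omega)$. For this $f$,
$$a(f)=G(v)-(1+O(\omega))\Big\{J\operatorname{Cov}_1(f,\Xi)-\frac J4\operatorname{Cov}_1(f,\Xi^2)\Big\}+O(\omega).$$

The variable $f$ is independent of the first $k$ scores. Differentiating the identity in (10) with respect to $\gamma$ thus gives $\operatorname{Cov}_1(f,d^2)=2\gamma v^2G'(v)$. Since $|G'(v)|\le C$,
$$J\operatorname{Cov}_1(f,\Xi)=vG'(v)+O(\omega).$$

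Let $f_1$ be obtained from $f$ by also replacing the scores of index $j>\sqrt J$ by those of $x$. By (2), $\|f-f_1\|_2\le CJ^{-\alpha/2}$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ is the centred contribution of the indices $k<j\le\sqrt J$. Then $\|\Xi_1\|_2\le CJ^{-3/4}$, and $\Xi_2$ is independent of $f_1$. Therefore
$$J|\operatorname{Cov}_1(f,\Xi^2)|\le C(J^{-\alpha/2}+\omega).$$
By the choice of $J$, we obtain $a(m(X))=G(v)-vG'(v)+O(L^{-\alpha b})$. Apply (11) with a double node at $v$. ∎

**Proof of Lemma 3.** Let $w=e^{-d^2/2}/Ee^{-d^2/2}$. Write $\ln Ee^{-td^2/2}=\psi_1(t)+\psi_2(t)$, according to the two sums in (3). By (9),
$$\psi_1\le0,\qquad-\psi_1(1)\le Ck\ln J\le C\kappa L,\qquad\psi_2(0)=0,\qquad0\le\psi_2''\le Ck\quad(t\ge0).$$
Hence $\ln Ew^q\le C\kappa qL+Cq^2k$ for $q\ge1$. Each moment of $d$ is bounded by a power of $L$. For small $\kappa$, the variables $w$, $wd$, $wd^2$, $wY$ and $wYd$ therefore have $L^{24}$ norms at most $n^{1/8}$.

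Let $S_0,S_1,S_2,T_0,T_1$ be their sample means. By the Marcinkiewicz–Zygmund and Markov inequalities, all five are within $n^{-1/4}$ of their expectations with probability at least $1-Cn^{-3}$. Now
$$\widehat m(x)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.$$
The expectations are bounded by powers of $L$, and the population denominator is $\operatorname{Var}_1d\asymp\gamma\ge J^{-1/2}$. The claim follows. ∎

**Proof of Lemma 4.** The Gaussian kernel is positive definite. Thus $e^{-td^2(u,v)/2}=\langle\Phi(u),\Phi(v)\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. For every $x$, the numerator of $\widehat m_t(x)$, divided by $n$, differs from its mean by at most
$$V=\Big\|n^{-1}\sum_iY_i\Phi(X_i)-EY\Phi(X)\Big\|.$$
We have $EV\le n^{-1/2}$, and changing one observation changes $V$ by at most $2/n$. McDiarmid's inequality gives $P(V>(1+L)n^{-1/2})\le e^{-L^2/2}$. The denominator is the case $Y=1$. Dividing proves the first claim.

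For the second, choose $O(n)$ open or closed half-lines, including $\emptyset$ and $\mathbb R$, such that each $(-\infty,y]$ lies between two of them whose probabilities differ by at most $1/n$. Apply a union bound, and use the monotonicity of the numerator in the half-line. ∎

**Proof of Lemma 5.** The nodes $v_i$ are at least $c/J$ apart, so $\sum|c_i|\le CJ^p$. By (1) and (9), $Ee^{-t_id^2/2}\ge e^{-Ck\ln J}$. This gives (6) for small $\kappa$. By (10), $\sum_ic_iE_{t_i}m(X)=\Pi G(0)+O(1/J)$, and (11) applies. ∎

**Proof of Lemma 6.** In this proof the constants do not depend on $\eta$ or $\kappa$, once $n$ is large. Put $z_j'=z_{N+j}$ for $j\le D$ and $z'_j=0$ for $j>D$. By (1),
$$\sum_{j\le D}(1+z_j^2+z_j'^2)\le CD.\tag{12}$$
Since $|\ell_i|\le(2M)^M/(i!(M-i)!)$ and $t_i\ge1$,
$$\sum_i|\ell_i|\le(4e)^M\le11^M,\qquad\sum_i|c_i|\le11^M(2/\varepsilon)^p\le Ce^{D/4}.\tag{13}$$

*Step 1: a function of two complex variables.* Let $\bar m=E(m(X)\mid Z_1,\dots,Z_J)$ and
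$$Q_0=\sum_{j\le D}(\sqrt{g_j}\,U_j-z_j')^2,\qquad Q_1=\sum_{j\le J}(1+g_j)U_j^2.$$
For complex $\tau,u$ with $|\tau|\le1/2$ and $|u|\le1/4$, define
$$\Lambda(\tau,u)=Ee^{-((1-\tau)Q_0+uQ_1)/2},\qquad\Psi(\tau,u)=\frac{E\big(\bar m\,e^{-((1-\tau)Q_0+uQ_1)/2}\big)}{\Lambda(\tau,u)}.$$
Put $a_j=1+(1-\tau)g_j+u(1+g_j)$ and $s_j=(1-\tau)\sqrt{g_j}\,z_j'-z_j$. Then
$$\operatorname{Re}a_j\ge(1+g_j)/4,\qquad|s_j|^2\le C(1+g_j)(z_j^2+z_j'^2),$$
and Gaussian integration gives
$$\Lambda=\prod_{j\le J}a_j^{-1/2}\exp\Big(\frac{s_j^2}{2a_j}-\frac{z_j^2+(1-\tau)z_j'^2}2\Big).$$
So $\Lambda\ne0$ and $\Psi$ is holomorphic. Differentiating term by term and using (1) and (12),
$$|\partial_\tau\ln\Lambda|\le CD,\qquad|\partial_u\ln\Lambda|\le CJ.\tag{14}$$
It follows that
$$|\Psi(\tau,u)|\le\frac{\Lambda(\operatorname{Re}\tau,\operatorname{Re}u)}{|\Lambda(\tau,u)|}\le e^{CD|\operatorname{Im}\tau|+CJ|\operatorname{Im}u|}.$$
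Write $\Psi(\tau,u)=\sum_{l\ge0}\Psi_l(\tau)u^l$. Cauchy's inequality on $|u|=1/J$ yields
$$|\Psi_l(\tau)|\le CJ^le^{CD|\operatorname{Im}\tau|},\qquad l\ge0.\tag{15}$$

*Step 2: integrating out the remote scores.* Let $t=t_i$ and $\tau=\tau_i=1/(1+t)$. For large $n$, $\varepsilon tJ\le1/2$. For a standard normal $Z$,
$$Ee^{-t(y+Z)^2/2}=\tau^{1/2}e^{-(1-\tau)y^2/2}.$$
Thus $Ee^{-td^2/2}=\tau^{D/2}\Lambda(\tau,\varepsilon t)$. By (H1), $\sum_{j\le D}\ln(1+g_j)\le CD$, so $\Lambda(0,0)\ge e^{-CD}$ by (12). With (14), this gives
$$Ee^{-td^2/2}\ge\eta^{D/2}e^{-CD}.\tag{16}$$

Under $E_t$, the first $J$ scores have the weighted law that defines $\Psi(\tau,\varepsilon t)$. Given these scores, $Z_{N+j}$, $j\le D$, is normal with mean $-(1-\tau)(\sqrt{g_j}U_j-z_j')$ and variance $\tau$. All other scores keep their law. Since $E_tQ_0=2\partial_\tau\ln\Lambda\le CD$, we get $E_t\sum_{j\le D}Z_{N+j}^2\le CD$. Replace these $D$ scores by independent standard normal variables. As $m$ is Lipschitz,
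$$|E_tm(X)-\Psi(\tau,\varepsilon t)|\le C\sqrt{\lambda_ND}\le C\sqrt D\,e^{-D/2}.\tag{17}$$

*Step 3: separating the two variables.* For $0\le r\le p$ let
$$f_r(\tau)=\sum_{l\le r}\Psi_l(\tau)\Big(\frac\tau{\varepsilon(1-\tau)}\Big)^{r-l}.$$
This function is holomorphic on $|\tau|\le1/2$, and $f_r(0)=\Psi_r(0)$. By (15) and $J\le1/\varepsilon$, we have $|f_r|\le C\varepsilon^{-p}e^{CD}\le e^{C_1M}$ for some $C_1>0$. On $[0,2\eta]$, $f_r$ therefore differs from its Taylor polynomial of degree $M$ by at most $(4\eta e^{C_1})^M$.

Fix $\eta=e^{-C_1}/88$. The $\ell_i$ extrapolate polynomials of degree $M$ exactly to $0$, so (13) gives
$$\Big|\sum_i\ell_if_r(\tau_i)-\Psi_r(0)\Big|\le2^{-M}.$$
At the real points $\tau_i$, (15) gives
$$\big|(\varepsilon t_i)^{-r}\Psi(\tau_i,\varepsilon t_i)-f_r(\tau_i)\big|\le C\varepsilon J^{p+1}/\eta.$$
Since $11e^{-3}<e^{-1/2}$, multiplying this error by $11^M$ leaves at most $e^{-M/2}$ for large $n$. Expanding $c_i$ by the binomial theorem, we obtain
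$$\sum_ic_i\Psi(\tau_i,\varepsilon t_i)=\sum_{r\le p}\binom pr\Psi_r(0)+O(e^{-M/2}).\tag{18}$$
Now choose $\kappa$ so small that (13) and (16) imply (6).

*Step 4: identifying the main term.* Take $\tau=0$, $u\in[0,1/4]$ and $v=1/(1+u)$. Under the corresponding weight, the $U_j$, $j\le J$, are independent normal variables with mean $vs_j/(1+g_j)$ and variance $v/(1+g_j)$. Hence $\Psi(0,u)=G(v)$, with $G$ as in Lemma 1 and $E\|\Delta\|\le CJ^{-\alpha}$. Since $\lambda_j/(1+g_j)\le\lambda_D$ for $j\le D$, (2) and (12) give
$$\|\mu\|^2+E\|W\|^2\le CD\lambda_D+CD^{-2\alpha}\le CD^{-2\alpha}.$$

For $r\ge1$,
$$u^r=\sum_{l\ge r}\binom{l-1}{r-1}(1-v)^l,\qquad\sum_{l=r}^p\binom{l-1}{r-1}=\binom pr.$$
The sum on the right of (18) is therefore the value at $0$ of the Taylor polynomial of degree $p$ of $G$ at $1$. By Lemma 1, it is within $CD^{-\alpha b}$ of $m(x)$. By (13), (17) and (18), the remaining part of $B_n(x)$ is $O(\sqrt De^{-D/4}+e^{-M/2})$. ∎

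**Proof of Lemma 7.** Consider the two models with $Y\in\{-1,1\}$ and $E(Y\mid X)=\pm m(X)$. The total variation distance between the two laws of $(O,Y)$ is $E|E(m(X)\mid O)|$. Between the laws of the samples it is at most $1/2$. Since $|T-m(x)|+|T+m(x)|\ge2|m(x)|$, the two expected errors sum to at least $|m(x)|$. ∎

**Integration by parts.** For a finite set $I$ put $Q_I=\sum_{j\in I}\gamma_jU_j^2$. A *test function* is a smooth $w:\mathbb R\to[-1,1]$ with bounded derivatives. If $f$ is an integrable function of $Z_I$, then the independence of the other scores gives
$$E|E(f\mid d)|\le E|E(f\mid Q_I)|=\sup_wE\big(fw(Q_I)\big).\tag{19}$$
Suppose that $|I|=q$ and $\gamma_j\ge\gamma>0$ on $I$. With $\Gamma=\operatorname{diag}(\gamma_j)$, define
$$V=\Gamma^{-1}U_I/|U_I|^2,\qquad h_0=1,\qquad h_{i+1}=h_i\langle V,Z_I\rangle-\operatorname{div}(h_iV).$$

**Lemma 10.** *Fix $i$ and $l$. For $q$ large enough:*

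*(a) $2^iEw^{(i)}(Q_I)=E(h_iw(Q_I))$ for every test function $w$;*

*(b) $Eh_1^2\le C/(\gamma^2q)$, whatever $z_I$ is;*

*(c) if $|z_I|^2\le Cq$, then $\|h_i^{(l)}\|\le C_{i,l}\,\gamma^{-i}(1+q/|U_I|^2)^i|U_I|^{-l}$, with derivatives taken in the scores, and $Eh_i^2\le C_i\gamma^{-2i}$.*

*Proof.* Dropping the index $I$, we have $h_{i+1}=h_ih_1-\langle V,\nabla h_i\rangle$ and
$$h_1=\frac{\langle\Gamma^{-1}U,U+z\rangle-\operatorname{tr}\Gamma^{-1}}{|U|^2}+\frac{2\langle\Gamma^{-1}U,U\rangle}{|U|^4},\qquad\|V^{(l)}\|\le\frac{C_l}{\gamma|U|^{l+1}}.$$
The pointwise bound in (c) follows by induction. By Anderson's inequality, the negative moments of $|U|^2$ are at most those of $\chi_q^2$, which gives the moment bound.

For any $z$, the singularity at $U=0$ has an order independent of $q$, so integration by parts is valid for large $q$. As $\langle V,\nabla Q_I\rangle=2$, it gives $E(h_{i+1}w(Q_I))=2E(h_iw'(Q_I))$. This proves (a).

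For (b), the Gaussian divergence inequality [15, Proposition 1.3.1] states that $Eh_1^2\le E|V|^2+E\|V'\|_{HS}^2$. All singular values of the derivative of $U/|U|^2$ equal $|U|^{-2}$. Hence
$$\gamma^2Eh_1^2\le\frac1{q-2}+\frac q{(q-2)(q-4)}.\qquad∎$$

**Proof of Lemma 8.** Let $f=\chi(900|U_{I_2}|^2/k)$. Remove the terms of order less than $k$ from its Hoeffding decomposition:
$$f_0=f-\sum_{T\subset I_2,\ |T|<k}\ \sum_{T'\subset T}(-1)^{|T\setminus T'|}E(f\mid Z_{T'}).$$
The double sum has at most $3^{2k}$ terms, and each integrates at least $k$ scores. By (8), each term has its derivative of order $l\le p+1$ bounded by $Ck^{-l/2}18^{-k}$. Thus
$$|f_0|\le2,\qquad\|f_0^{(l)}\|\le Ck^{-l/2},\qquad f_0\ge1/2\ \text{ at }X=x.$$
By (7), $m=ck^{-\alpha b}f_0$ has $\|m\|_b\le1$ for small $c$.

The function $f_0$ is orthogonal to all square integrable functions of fewer than $k$ scores of $I_2$. In particular, it is orthogonal to $Q_{I_2}^i$ for $0\le i<k$. If $g=0$, then $Q_{I_2}=0$ and (19) gives $E(f_0\mid d)=0$.

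Suppose that $g>0$. Split $I_3$ into $k$ groups, each of size at least $L^{3\delta}$. For a test function $w$, put $\bar w(y)=Ew(y+Q_{I_3})$. Apply Lemma 10(a) and (b) once to each of these independent groups, with $\gamma=gL^{-\delta}$. This gives
$$\|\bar w^{(k)}\|_\infty\le(CL^{-\delta/2}/g)^k.$$
By (1), $EQ_{I_2}^k\le g^kE|U_{I_2}|^{2k}\le(Cgk)^k$. Taylor's formula and the orthogonality yield
$$\big|E\big(f_0\,w(Q_{I_2}+Q_{I_3})\big)\big|=\big|E\big(f_0\,\bar w(Q_{I_2})\big)\big|\le\frac{2\|\bar w^{(k)}\|_\infty EQ_{I_2}^k}{k!}\le(CL^{-\delta/2})^k\le n^{-2}.$$
We conclude by (19). ∎

**Proof of Lemma 9.** Here $I_4$ is nonempty, so $g>0$. By (1), the indices in $I_1\cup I_2\cup I_3$ contribute at most $Ck+CL^{1+3\delta}\ln J=o(J)$ to $\sum_{j\le J}z_j^2$. Hence $|z_{I_4}|^2\asymp J$.

*Step 1: a function that the distance cannot see.* Let $\Gamma=\operatorname{diag}(\gamma_j)_{j\in I_4}$, $\theta=z_{I_4}/|z_{I_4}|$, and
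$$\phi_i(X)=\sqrt{\lambda_J}\,\big\langle(L^\delta\Gamma/g)^i\theta,Z_{I_4}\big\rangle.$$
Each $\phi_i$ is a linear form on $\mathcal F$ of norm at most one. Moreover, $a:=\phi_0(x)\asymp J^{-\alpha}$ and $|\phi_i(x)|\le a$.

Put $Q=Q_{I_1}+Q_{I_4}$. Gaussian integration by parts in $Z_{I_4}$ gives
$$E\big(\phi_i(X)w^{(i)}(Q)\big)=2gL^{-\delta}E\big((\phi_{i+1}(X)-\phi_{i+1}(x))\,w^{(i+1)}(Q)\big).$$
Iterate this identity $r=1+\lceil\alpha/\delta'\rceil$ times. Then apply Lemma 10(a) to $I_1$, conditionally on $Z_{I_4}$. With $H_i=(gL^{-\delta})^ih_i$, we find that
$$f=\phi_0(X)+\sum_{i=1}^r\phi_i(x)H_i-\phi_r(X)H_r$$
satisfies $E(fw(Q))=0$ for every test function. By (19), $E(f\mid d)=0$.

*Step 2: making it smooth and bounded.* Put $s=\sqrt k\,L^{-\delta'}$ and $\rho=s\sqrt{\lambda_{3k}}\asymp k^{-\alpha}L^{-\delta'}$. Let
$$\widetilde H_i=\big(1-\chi(|U_{I_1}|^2/s^2)\big)H_i,\qquad T(y)=y\chi(y^2),$$
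$$\widetilde f=T(\phi_0(X))+\sum_{i=1}^r\phi_i(x)\widetilde H_i-T(\phi_r(X))\widetilde H_r.$$
At $X=x$ we have $\widetilde f=a$. By Lemma 10(c) and $\delta-2\delta'=b\delta'$, the derivatives of $\widetilde H_i$ on $\mathcal F$ satisfy $\|\widetilde H_i^{(l)}\|\le CL^{-ib\delta'}\rho^{-l}$ for $l\le p+1$. Hence (7) gives
$$\|\widetilde f\|_b\le C\big(1+ak^{\alpha b}+L^{-(r-1)b\delta'}k^{\alpha b}\big)\le C_2\,ak^{\alpha b}.$$
The last step uses $(r-1)\delta'\ge\alpha$ and $ak^{\alpha b}\to\infty$, which holds because $1+4\delta<b$.

By (8) and the Gaussian tail bound,
$$P(\widetilde f\ne f)\le(\sqrt e\,L^{-\delta'})^k+4e^{-1/(4\lambda_J)}\le n^{-4}.$$
Both $f$ and $\widetilde f$ have bounded second moments, by Lemma 10(c) and the independence of $Z_{I_1}$ and $Z_{I_4}$. The Cauchy–Schwarz inequality gives
$$E|E(\widetilde f\mid d)|\le E|\widetilde f-f|\le Cn^{-2}.$$
The function $m=\widetilde f/(C_2ak^{\alpha b})$ has the required properties. ∎
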